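# A STEIN EFFECT FOR THE WEIGHT FUNCTION IN MINIMUM L2 ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** *This paper asks whether a weight function fixed in advance can make the minimum weighted L2 estimator of a normal mean more precise than the unweighted one, wherever the mean lies. Limiting covariance matrices are compared under the model $\mathcal N_p(\mu,\sigma^2I)$. For $p\ge3$ and known $\sigma$, every nonconstant weight with superharmonic reciprocal lowers the determinant at all $\mu$ and $\sigma$. It also lowers the trace if it is convex. For the weight $|x|^{p-2}$ the gain is exponential in $p$ when $|\mu|=O(\sigma\sqrt p)$. In the plane no smooth weight improves at all $\mu$ and $\sigma$. Small powers of $|x|$ lower the trace for $p\ge3$ even when $\sigma$ is estimated, and for $p\ge5$ they improve every linear function of the mean. For known $\sigma$, no smooth weight achieves the latter at all $\mu$ and $\sigma$ in dimensions two to four. The main result extends to density power divergences with exponent at most one.*

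**1. Minimum L2 estimation with a fixed weight.** Let $X_1,\ldots,X_n$ be a sample from the $\mathcal N_p(\mu,\sigma^2I)$ density $f_\mu$, where $\sigma$ is known unless otherwise stated. The estimator $\widehat\mu$ of Hjort (1994) minimises

$$Q_n(\mu)=\int wf_\mu^2\,dx-\frac2n\sum_{i=1}^n w(X_i)f_\mu(X_i).\tag{1.1}$$

Write $V_w=V_w(\mu,\sigma)$ for the limiting covariance matrix of $\sqrt n(\widehat\mu-\mu)$. The constant weight gives

$$V_1=v_p\sigma^2I,\qquad v_p=(4/3)^{p/2+1}.$$

For $p=1$ this is Hjort's $1.5396\,\sigma^2$, and the loss relative to maximum likelihood grows quickly with $p$. Hjort's remedy is a weight that increases with the distance from a preliminary estimate of $\mu$.

Is the preliminary estimate needed? One might expect a fixed weight to gain for some $\mu$ and lose for others. We show that from dimension three onwards it need not lose anywhere. Theorem 1 gives a sufficient condition, that $1/w$ be superharmonic. Theorem 2 gives a necessary condition which approaches the sufficient one exponentially fast as $p$ grows. Theorem 3 treats estimated scale and individual coordinates.

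The unweighted method was developed further by Scott (2001), and was embedded in the density power divergence family by Basu, Harris, Hjort and Jones (1998). Work on efficiency in this area has concentrated on choosing the divergence; see Warwick and Jones (2005) and Roy, Basu, Ghosh and Basu (2026). The admissibility of the constant weight appears not to have been examined.

The threshold three, the exponent $p-2$ and superharmonicity are familiar from James and Stein (1961), Brown (1971) and Stein (1981). There the gain comes from accepting bias, and it disappears to first order as $n\to\infty$ at a fixed mean away from the shrinkage target. Here all estimators are asymptotically normal without bias, and the gain is of first order at every fixed mean.

**2. Limit distribution.** All weights below are nonnegative, positive almost everywhere, and bounded by $Ce^{C|x|}$ for some $C$. The functions $wf_\mu$ then have an integrable envelope, are continuous in $\mu$, and vanish as $|\mu|\to\infty$. Hence $Q_n$ converges uniformly. By Fatou's lemma its limit has a well separated minimum at the true value. Standard M-estimation theory (van der Vaart, 1998, Ch. 5) gives consistency and Hjort's formula $V_w=J^{-1}MJ^{-1}$, where

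$$J=\int wf_\mu^2uu^{\mathsf T}dx,\qquad M=\int w^2f_\mu^3uu^{\mathsf T}dx-\xi\xi^{\mathsf T},\qquad \xi=\int wf_\mu^2u\,dx,\tag{2.1}$$

and $u$ is the score function. The influence function $J^{-1}(wf_\mu u-\xi)$ is bounded. When $\sigma$ is estimated jointly with $\mu$, the score has one more component, and $V_w$ denotes the $\mu$-block of $J^{-1}MJ^{-1}$.

Let $Z$ be standard normal. For $q>0$ put

$$t=\frac1{1+q},\qquad F_q(z)=w(\mu+\sigma\sqrt t\,z)^q,\qquad A_q=\mathrm E\,ZZ^{\mathsf T}F_q(Z).$$

For known $\sigma$, a change of variables in (2.1) gives

$$V_w/\sigma^2=v_pA_1^{-1}A_2A_1^{-1}-\eta\eta^{\mathsf T},\qquad \eta=\sqrt2\,A_1^{-1}\mathrm E\,ZF_1(Z).\tag{2.2}$$

We often omit the argument $Z$, and write $P_sg(x)=\mathrm E\,g(x+\sqrt s\,Z)$.

Without the factor $ZZ^{\mathsf T}$, the inequality needed would be $\mathrm EF_2\le(\mathrm EF_1)^2$. For superharmonic $1/w$ this can be deduced from Borell's (1982) reverse hypercontractivity. It is also close to the strong hypercontractivity of Janson (1983) and Graczyk, Kemp and Loeb (2010). We shall use the method of Gross (1975), differentiating with respect to the exponent $q$.

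The difficulty lies in the matrix factor. It introduces the bimodal density $z^2\phi(z)$, for which the Gaussian logarithmic Sobolev inequality fails. The next section bounds the amount by which it fails.

**3. Two entropy inequalities.** We use two classical results. Gross's (1975) inequality says that, in any dimension,

$$\mathrm E\,F\log(F/\mathrm EF)\le\tfrac12\mathrm E\,|\nabla F|^2/F\tag{3.1}$$

for positive Lipschitz $F$. Stam's (1959) inequality, see also Dembo, Cover and Thomas (1991), says that a density on $\mathbb R^p$ whose Fisher information matrix has trace $pK$ has entropy at least $\frac p2\log(2\pi eK)$. For a density $F\phi$ this reads

$$\mathrm E\,F\log F\le\tfrac p2\log K+\tfrac12(\mathrm E\,|Z|^2F-p).\tag{3.2}$$

Call a function *tame* if it lies between two positive constants and has bounded derivatives of all orders.

**Lemma 1.** *Let $g$ be tame on $\mathbb R$, with $\mathrm Eg=1$. Let $m$ be the second moment and $k$ the Fisher information of the density $g\phi$, and put*

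$$D=m^{-1}\,\mathrm E\,Z^2\{g\log(g/m)-\tfrac12g'^2/g\}.$$

*Then $k=\mathrm E\,g'^2/g-m+2\ge1/m$, and*

$$mD\le\log k+2(m-1)-m\log m,\tag{3.3}$$

$$D\le3(mk-1).\tag{3.4}$$

*Proof.* The formula for $k$ follows by expanding $\mathrm E\,g(g'/g-Z)^2$ and using $\mathrm E\,Zg'=m-1$. Let $b=\mathrm E\,Zg$. The Cramér–Rao inequality gives $m-b^2\ge1/k$, and in particular $k\ge1/m$.

For (3.3) we interpolate along the heat flow, in the manner of Bakry and Émery (1985). For $0\le s\le1$ put $g_s=P_{1-s}g$ and $i_s=P_s(g_s'^2/g_s)$, with primes denoting derivatives in $x$. Direct differentiation gives

$$\partial_sP_s(g_s\log g_s)=\tfrac12i_s,\qquad \partial_si_s=P_sH_s,\qquad H_s=g_s\{(\log g_s)''\}^2\ge0.$$

Integration by parts gives $P_sH(x)+s(P_sH)''(x)=\mathrm E\,Z^2H(x+\sqrt s\,Z)$. Therefore

$$\partial_s(i_s+si_s'')=\mathrm E\,Z^2H_s(x+\sqrt s\,Z)+i_s''\ge i_s''.$$

Integrating over $s$ at $x=0$ yields

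$$\int_0^1i_s''(0)\,ds\le\mathrm E\,Z^2g'^2/g-b^2.$$

Now differentiate the identity $P_1(g\log g)-g_0\log g_0=\frac12\int_0^1i_s\,ds$ twice at $x=0$. There $g_0=1$, $g_0'=b$ and $g_0''=m-1$, so

$$\mathrm E(Z^2-1)g\log g-(m-1)-b^2\le\tfrac12\mathrm E\,Z^2g'^2/g-\tfrac12b^2.$$

In other words,

$$mD\le\mathrm E\,g\log g+\tfrac12b^2+m-1-m\log m.$$

By (3.2), $\mathrm E\,g\log g\le\frac12(\log k+m-1)$. Also $b^2\le m-1/k\le m-1+\log k$. This proves (3.3).

For (3.4), note that $2z^2\phi(z)$, $z>0$, is the density of the length of a standard normal vector in $\mathbb R^3$. Apply (3.1) in $\mathbb R^3$ to $g(|y|)$ and to $g(-|y|)$, and add. With $\pi_\pm=m^{-1}\mathrm E\,Z^2g\,1\{\pm Z>0\}$, the result is

$$D\le\sum_\pm\pi_\pm\log(2\pi_\pm)\le\sum_\pm\pi_\pm(2\pi_\pm-1)=(\pi_+-\pi_-)^2.$$

Let $\sqrt m\,T$ have density $g\phi$, let $\rho$ be the density of $T$, and put $R=T+\rho'(T)/\rho(T)$. Then

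$$\mathrm ET^2=1,\qquad \mathrm ER^2=mk-1,\qquad \pi_+-\pi_-=\mathrm E\,T|T|.$$

The even function $\psi(z)=\phi(z)^{-1}\int_{|z|}^\infty s^2\phi(s)\,ds$ solves $z\psi-\psi'=z|z|$. By Cauchy–Schwarz,

$$\psi(z)^2\le\phi(z)^{-2}\int_{|z|}^\infty s\phi\,ds\int_{|z|}^\infty s^3\phi\,ds=z^2+2.$$

Integration by parts gives $\mathrm E\,T|T|=\mathrm E\,\psi(T)R$. The square of this is at most $3(mk-1)$. ∎

**4. Superharmonic weights.** A function $h:\mathbb R^p\to(0,\infty]$, not identically infinite, is superharmonic if it is lower semicontinuous and dominates its spherical averages. For smooth $h$ this means $\Delta h\le0$. The potential theory we use can be found in Armitage and Gardiner (2001).

**Theorem 1.** *Let $p\ge3$, let $\sigma$ be known, and let $w=1/h$, where $h$ is positive, superharmonic and nonconstant. Then*

$$\det V_w(\mu,\sigma)<\det V_1(\mu,\sigma)\qquad\text{for all }\mu\text{ and }\sigma.$$

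*If $w$ is also convex, then*

$$\operatorname{tr}V_w(\mu,\sigma)<\operatorname{tr}V_1(\mu,\sigma)\qquad\text{for all }\mu\text{ and }\sigma.$$

The first conclusion means smaller confidence ellipsoids, and the second means smaller total squared error in the limit distribution. Both apply to $w(x)=(a+|x-x_0|^2)^{\gamma/2}$ for any centre $x_0$, any $a\ge0$, and $1\le\gamma\le p-2$.

The assumptions are unchanged by rotations and changes of scale, so take $\sigma=1$ and fix $\mu$. The minimum principle outside the unit ball gives $h(x)\ge c(1+|x|)^{2-p}$ for some $c>0$. Thus $w$ grows at most polynomially. In any orthonormal coordinates define

$$a_j(q)=\mathrm E\,Z_j^2F_q,\qquad m_j(q)=\frac{a_j(q)}{\mathrm EF_q},\qquad \lambda_j(q)=q^2\frac d{dq}\frac{\log a_j(q)}q.$$

**Lemma 2.** *For each $q>0$ there are numbers $k_j\ge1/m_j$ such that, with $y_j=k_j+t(m_j-1)$,*

$$\sum_{j=1}^py_j\le p,\tag{4.1}$$

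$$m_j\lambda_j\le\log k_j+(1+t)(m_j-1)-m_j\log m_j,\tag{4.2}$$

$$\lambda_j\le3(m_jk_j-1)-(1-t)(1-1/m_j).\tag{4.3}$$

*Proof.* Suppose first that $h$ is tame, and put $F=F_q/\mathrm EF_q$. Since $F$ is a multiple of the power $-q$ of a superharmonic function,

$$(1-t)\Delta F\ge|\nabla F|^2/F.\tag{4.4}$$

From $q\,\partial_qF_q=F_q\log F_q-\frac12(1-t)\,z\cdot\nabla F_q$ we get

$$m_j\lambda_j=\mathrm E\,Z_j^2F\log(F/m_j)-\tfrac12(1-t)\,\mathrm E\,Z_j^2\,Z\cdot\nabla F.$$

Integration by parts shows that the last expectation equals $\mathrm E\,Z_j^2\Delta F+2(m_j-1)$. Hence, by (4.4),

$$m_j\lambda_j\le\mathrm E\,Z_j^2\{F\log(F/m_j)-\tfrac12|\nabla F|^2/F\}-(1-t)(m_j-1).\tag{4.5}$$

Let $g_j(Z_j)=\mathrm E(F\mid Z_j)$, and let $k_j$ and $D_j$ be the quantities of Lemma 1 for $g_j$. Conditionally on $Z_j$, inequality (3.1) and Cauchy–Schwarz give

$$\mathrm E\{F\log(F/g_j)\mid Z_j\}\le\tfrac12\sum_{i\ne j}\mathrm E\{(\partial_iF)^2/F\mid Z_j\},\qquad g_j'^2/g_j\le\mathrm E\{(\partial_jF)^2/F\mid Z_j\}.$$

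So the expectation in (4.5) is at most $m_jD_j$, and Lemma 1 gives (4.2) and (4.3). Furthermore,

$$\sum_j(k_j+m_j-2)\le\mathrm E\,|\nabla F|^2/F\le(1-t)\,\mathrm E\,\Delta F=(1-t)\sum_j(m_j-1),$$

which is (4.1).

For general $h$, the functions $h_N=P_{1/N}\min(h,N)+1/N$ are tame and superharmonic. They converge pointwise to $h$, by the mean value inequality and lower semicontinuity. They also satisfy $1/h_N\le C(1+|x|)^{p-2}$ uniformly in $N$.

Write $a_j(q)$ as the integral of $w(x)^q$ against a Gaussian density times a polynomial. Its derivative in $q$ then involves only such integrals of $w^q$ and $w^q\log w$. By dominated convergence, the $m_j$ and $\lambda_j$ of $h_N$ tend to those of $h$. The corresponding $k_j$ are bounded, by (4.1), and we take their limits along a subsequence. ∎

**Lemma 3.** *If $q\le2$, then $\lambda_j\le y_j-1$. If in addition $m_j\ge1$, then $\lambda_j\le\log y_j$. Both inequalities are strict when $m_j\ne1$.*

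*Proof.* Drop the index, put $\delta=m-1$, and note that $\frac13\le t<1$.

*The case $m\ge1$.* By (4.2), $m(\log y-\lambda)$ is at least

$$G(k)=m\log(k+t\delta)-\log k-(1+t)\delta+m\log m.$$

This vanishes for $m=1$. For $m>1$ the derivative $G'(k)$ has the sign of $k-t$. We use $\log(1+s)>2s/(2+s)$ for $s>0$. If $tm\ge1$, then

$$G(k)\ge G(t)=\delta\log(tm)+(m+1)\log m-(1+t)\delta>(1-t)\delta>0.$$

If $tm<1$, then $k\ge1/m>t$, and

$$\begin{aligned}G(k)\ge G(1/m)&=m\log(1+tm\delta)+\log m-(1+t)\delta\\&>\frac{2\delta(tm^2+1)}{m+1}-(1+t)\delta=\frac{\delta^2\{t(2m+1)-1\}}{m+1}\ge0.\end{aligned}$$

Thus $\lambda\le\log y\le y-1$, with the first inequality strict for $m>1$.

*The case $\frac13\le m<1$.* From (4.2) and $mk-\log k\ge1+\log m$ we get

$$m(y-1-\lambda)\ge\chi(m):=\tfrac13\delta^2-2\delta+(m+1)\log m.$$

Here $\chi(1)=\chi'(1)=0$. The second derivative $\chi''=\frac23+m^{-1}-m^{-2}$ increases from a negative to a positive value on $[\frac13,1]$. So $\chi$ is positive on the part where it is convex, except at $m=1$. It is positive on the concave part too, since $\chi(\frac13)=\frac43(\frac{10}9-\log3)>0$.

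*The case $m<\frac13$.* Now $3(mk-1)\le k-1/m$. Hence (4.3) gives

$$\lambda\le k-1+t(1-1/m)<k-1+t(m-1)=y-1.\qquad∎$$

*Proof of Theorem 1.* The function $w^q$ is subharmonic. It is not harmonic, since a nonnegative harmonic function on $\mathbb R^p$ is constant. Its distributional Laplacian is therefore a nonzero positive measure, and

$$\sum_j(m_j-1)=t\,\frac{\Delta P_tw^q(\mu)}{P_tw^q(\mu)}>0.$$

So for each $q$ some $m_j$ differs from 1. Lemma 3 and (4.1) give

$$\sum_j\lambda_j(q)<0\qquad(0<q\le2).\tag{4.6}$$

If $w^q$ is convex, so is $P_tw^q$, and then $m_j-1=t\,\partial_j^2P_tw^q/P_tw^q\ge0$ for all $j$. In that case Lemma 3 gives

$$\sum_j\exp\lambda_j(q)<p.\tag{4.7}$$

For convex $w$ this applies to all $q\in[1,2]$.

Choose coordinates in which $A_1$ is diagonal. The diagonal entries of $W=A_1^{-1}A_2A_1^{-1}$ are then

$$W_{jj}=\frac{a_j(2)}{a_j(1)^2}=\exp\int_1^2\lambda_j(q)\,\frac2{q^2}\,dq.$$

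Hadamard's inequality and (4.6) give $\det W\le\prod_jW_{jj}<1$. Since $2/q^2$ is a probability density on $[1,2]$, Jensen's inequality and (4.7) give $\operatorname{tr}W<p$ for convex $w$. Finally, $0\le V_w\le v_p\sigma^2W$ by (2.2). ∎

These weights also limit the largest relative weight that an observation can receive in the estimating equation. Put $\lambda_0(q)=q^2\frac d{dq}(q^{-1}\log\mathrm EF_q)$. For tame $h$, the calculation leading to (4.5), without the factor $Z_j^2$, gives

$$\lambda_0\le\mathrm E\,F\log F-\tfrac12\mathrm E\,|\nabla F|^2/F\le0.\tag{4.8}$$

Thus $(\mathrm EF_q)^{1/q}$ is nonincreasing in $q$, and by approximation this holds for every $h$ in Theorem 1. Comparing $q=1$ with $q\to\infty$ yields

$$\frac{\operatorname{ess\,sup}\,wf_\mu}{\mathrm E_\mu\,w(X)f_\mu(X)}\le2^{p/2}.$$

The right side is the value for the constant weight.

**5. Necessary conditions and low dimensions.** Call a weight *smooth* if it is positive and twice continuously differentiable outside a finite set. Its values on that set are immaterial. Put

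$$c_p=1/v_p,\qquad \kappa_p=1-\frac{6c_p}{p+2}.$$

Then $\kappa_2=5/32$, and $\kappa_p$ increases to 1 exponentially fast.

**Theorem 2.** *Let $p\ge2$ and let $w$ be smooth. Suppose that the inequality in question holds at each $\mu$ for all sufficiently small $\sigma$.*

*(a) For known $\sigma$, $\det V_w\le\det V_1$ implies that $w^{-\kappa_p}$ is superharmonic.*

*(b) For $p=2$, $\det V_w\le\det V_1$ implies that $w$ is constant, whether $\sigma$ is known or estimated.*

*(c) For $p=3$ or $4$ and known $\sigma$, the matrix inequality $V_w\le V_1$ implies that $w$ is constant.*

By the inequality between arithmetic and geometric means, (a) and (b) also hold with the trace in place of the determinant.

*Proof.* Let $h=1/w$, and take $\mu$ outside the finite set. Taylor expansion as $\sigma\to0$ gives

$$A_q=w^qI+\sigma^2t\{\tfrac12(\Delta w^q)I+\nabla^2w^q\}+o(\sigma^2),\qquad \eta=-\sigma\nabla h/h+o(\sigma),$$

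with all functions evaluated at $\mu$. Also

$$t\,\nabla^2w^q/w^q=-qt\,\nabla^2h/h+q\,\nabla h\nabla h^{\mathsf T}/h^2.$$

Insertion in (2.2) yields

$$\frac{V_w}{v_p\sigma^2}=I+\sigma^2\Big\{\frac{(\Delta h)I+2\nabla^2h}{6h}-c_p\frac{\nabla h\nabla h^{\mathsf T}}{h^2}\Big\}+o(\sigma^2).\tag{5.1}$$

In (a) the matrix in braces must have nonpositive trace. This says that $h\Delta h\le(1-\kappa_p)|\nabla h|^2$, or $\Delta h^{\kappa_p}\le0$. Finite sets are removable for nonnegative superharmonic functions when $p\ge2$, so (a) follows.

A nonnegative superharmonic function in the plane is constant, which proves (b) for known $\sigma$. For estimated $\sigma$, scale out the powers of $\sigma$ in (2.1), so that $J$ and $M$ have nonsingular limits. The off-diagonal block of $J$ is then proportional to $\mathrm E\,F_1Z(\frac12|Z|^2-p)$. In its expansion the terms of order $1$ and $\sigma^2$ vanish by symmetry. The term of order $\sigma$ contains the factor $\mathrm E\,Z_1^2(\frac12|Z|^2-p)=1-p/2=0$. The block is therefore $o(\sigma^2)$, and (5.1) remains valid.

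For (c), put $H=h^\tau$ with $\tau=1-2c_p$. Since $0<\tau<\kappa_p$, part (a) shows that $H$ is superharmonic. The matrix in braces in (5.1) is now negative semidefinite. In the radial direction this gives $\Delta h+2h_{rr}\le6c_ph_r^2/h$, and so

$$\Delta H+2H_{rr}=\tau h^{\tau-1}\{\Delta h+2h_{rr}-2c_p(|\nabla h|^2+2h_r^2)/h\}\le0.$$

The spherical average $\bar H(r)$ thus satisfies $3\bar H''+(p-1)\bar H'/r\le0$ for large $r$. Equivalently, $r^{(p-1)/3}\bar H'$ is eventually nonincreasing.

If $H$ is nonconstant, it is not harmonic, and $\bar H'<0$ for large $r$. Since $p\le4$, it follows that $\bar H'\le-C/r$ eventually, for some $C>0$. This contradicts the positivity of $H$. ∎

The line is an exception, because $\kappa_1<0$. For $p=1$ and $w(x)=e^{bx}$, formula (2.2) gives, at every $\mu$,

$$\frac{V_w}{V_1}=\frac{e^{B/6}(1+4B/3)-c_1B}{(1+B/2)^2}=1-(c_1-\tfrac12)B+O(B^2),\qquad B=b^2\sigma^2.$$

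Here $c_1\approx0.6495$. The choice $B=1$ lowers $1.540\,\sigma^2$ to $1.442\,\sigma^2$.

Suppose, then, that $\sigma$ is known and that one smooth weight must serve for all $\mu$ and all $\sigma\in(0,\sigma_0]$. Under either the trace or the determinant criterion, *the constant weight is admissible if and only if $p=2$.*

**6. The power weights.** The simplest weights covered by Theorem 1 are the powers of $|x|$. For these $V_w/\sigma^2$ depends only on $\mu/\sigma$. We take $\sigma=1$ and $\mu=re_1$.

**6.1. The size of the gain.** Let $w=|x|^{p-2}$, with $\sigma$ known. By Theorem 2(a), no exponent above $(p-2)/\kappa_p$ improves on the constant weight everywhere. So $p-2$ is the largest possible exponent up to an exponentially small error. For $p=20$ the bound is $18.21$.

At $\mu=0$, formula (2.2) and the moments of the chi-squared distribution give

$$V_w=\Big(\frac43\Big)^{p/2+1}\Big(\frac23\Big)^{p-2}\frac{\Gamma(3p/2-1)\,\Gamma(p/2+1)}{\Gamma(p)^2}\,I.$$

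By Stirling's formula the coefficient tends to $2/\sqrt3\approx1.155$. The limiting variances per coordinate are as follows.

| $p$ | 3 | 4 | 10 | 20 | 50 |
|---|---|---|---|---|---|
| constant weight | 2.05 | 2.37 | 5.62 | 23.7 | 1772 |
| power weight, at $\mu=0$ | 1.51 | 1.40 | 1.24 | 1.20 | 1.17 |

At $\mu=0$ the largest length of the influence function changes from $2^{p/2+1}e^{-1/2}$ to

$$2^{p/2+1}\Big(\frac{p-1}e\Big)^{(p-1)/2}\frac{\Gamma(p/2+1)}{\Gamma(p)}\sim\sqrt{2p}.$$

The reason is that $wf_0$ peaks on the sphere of radius $\sqrt{p-2}$, near which the data lie. The importance of this shell for robust estimation in high dimensions was stressed by Rocke (1996). Theorem 1 shows that a misplaced centre never raises the total variance above that of the constant weight. For $p=4$, for example, direct calculation gives

$$\frac{\operatorname{tr}V_w}{\operatorname{tr}V_1}=1-\frac{11/3+27r^2/64}{(r^2+3)^2}.$$

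The gain remains exponential for $r=O(\sqrt p)$. For $p\ge4$ we have the rough bound

$$\frac{\operatorname{tr}V_w}{\operatorname{tr}V_1}\le4\exp\Big\{-\frac{(p-2)^4}{16p(2r^2+3p)^2}\Big\}.\tag{6.1}$$

To prove it, let $1\le q\le2$. The function $F=F_q/\mathrm EF_q$ is twice continuously differentiable with polynomial growth, so the calculation behind (4.8) applies directly. Let $pK$ be the trace of the Fisher information of $F\phi$. Then

$$p(1-K)=\mathrm E\{\Delta F-|\nabla F|^2/F\}=qt(p-2)^2\,\mathrm E\,F\,|\mu+\sqrt t\,Z|^{-2}.$$

By (4.1), $t\sum_jm_j\le\frac32p$, so $\mathrm E\,F|\mu+\sqrt t\,Z|^2\le2r^2+3p$. Jensen's inequality and $qt\ge\frac12$ give

$$1-K\ge\frac{(p-2)^2}{2p(2r^2+3p)}.$$

From (4.8) and (3.2),

$$\lambda_0\le-\tfrac p2(K-1-\log K)\le-\tfrac p4(1-K)^2.$$

Integration against $2/q^2$ bounds $\mathrm EF_2/(\mathrm EF_1)^2$ by the exponential in (6.1). Finally,

$$W_{jj}=\frac{m_j(2)}{m_j(1)^2}\,\frac{\mathrm EF_2}{(\mathrm EF_1)^2}.$$

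Here $m_j(1)\ge1$ by convexity, and $\sum_jm_j(2)\le4p$ by (4.1). This proves (6.1).

**6.2. Estimated scale and single coordinates.** The classical Stein effect concerns total risk, and no estimator improves on the sample mean in every coordinate. In the present problem a second critical dimension appears.

**Theorem 3.** *For each $p\ge3$ there is a $\gamma_p>0$ such that the following holds for $w=|x|^\gamma$, $0<\gamma\le\gamma_p$, whether $\sigma$ is known or estimated jointly with $\mu$. At all $\mu$ and $\sigma$ we have $\operatorname{tr}V_w<\operatorname{tr}V_1$. If $p\ge5$, then $V_1-V_w$ is positive definite at all $\mu$ and $\sigma$.*

By Theorem 2, five cannot be replaced by four, three or two.

*Proof.* By symmetry $V_w$ is diagonal. Multiplying $w$ by a constant changes nothing, so write $w=e^{\gamma\ell}$ with $\ell(x)=\log\{|x|/\max(1,r)\}$. For $t=\frac12$ and $t=\frac13$, the expectation of $\ell(\mu+\sqrt t\,Z)^2$ times any fixed polynomial in $|Z|$ is $O((1+r^2)^{-1})$. For $q\le2$ and $\gamma\le1$ we also have

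$$|w^q-1-q\gamma\ell|\le2\gamma^2\ell^2\max(1,e^{2\ell}).$$

Hence each integral in (2.1) equals its value at $\gamma=0$, plus a linear term of size $O(\gamma/(1+r))$, plus a remainder $O(\gamma^2/(1+r^2))$.

At $\gamma=0$ the matrices $J$ and $M$ are block diagonal, and the $\mu$-part of $\xi$ vanishes. So the linear term of $V_w$ involves only the $\mu$-blocks, whether or not $\sigma$ is estimated. Uniformly in $r$, as $\gamma\to0$,

$$\frac{(V_w)_{jj}}{v_p}=1-2\gamma d_j(r)+O\Big(\frac{\gamma^2}{1+r^2}\Big),\tag{6.2}$$

where

$$d_j=b_j(\tfrac12)-b_j(\tfrac13),\qquad b_j(t)=\mathrm E\,Z_j^2\log|re_1+\sqrt t\,Z|.$$

The $d_j$ are continuous in $r$. Expansion of the logarithm gives, as $r\to\infty$,

$$r^2d_1(r)\to\frac{p-4}{12},\qquad r^2d_j(r)\to\frac p{12}\quad(j\ge2).\tag{6.3}$$

These limits sum to $(p^2-4)/12$.

It remains to check signs at finite $r$. The sum $\sum_jb_j(t)$ increases strictly with $t$, because $\log|x|$ is strictly subharmonic for $p\ge3$ and so has strictly increasing spherical averages. For $j\ge2$, the factor $Z_j^2$ turns the $\chi^2_1$ law of $Z_j^2$ into $\chi^2_3$. Thus $b_j(t)$ is an ordinary Gaussian average of $\log|x|$ in dimension $p+2$, and it too increases strictly.

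For $b_1$ the case $r=0$ is immediate. For $r>0$ it suffices to show that

$$S(s)=\mathrm E\,\omega_1^2\log|e_1+s\omega|$$

increases strictly in $s$, where $\omega$ is uniform on the unit sphere. For $s\ge1$ the integrand increases. For $s<1$, averaging over $\pm\omega$ gives

$$S(s)=\frac1{4p}\,\mathrm E\log(1+\zeta^2-2\zeta C),\qquad \zeta=s^2,$$

where $C$ has density proportional to $(1+C)^{1/2}(1-C)^{(p-3)/2}$ on $(-1,1)$.

For $p=4$, the series $\log(1+\zeta^2-2\zeta\cos\theta)=-2\sum_{l\ge1}\zeta^l\cos(l\theta)/l$ shows that this expectation is $\zeta^2/2$. The $\zeta$-derivative of the integrand decreases in $C$, and $C$ decreases stochastically as $p$ grows. Therefore $S'>0$ on $(0,1)$ for all $p\ge4$.

By continuity and (6.3), $(1+r^2)\sum_jd_j(r)$ is bounded below by a positive constant when $p\ge3$. The same holds for each $(1+r^2)d_j(r)$ when $p\ge5$. The theorem now follows from (6.2). ∎

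**7. Density power divergence and robust Kullback–Leibler fitting.** For $0<\alpha\le1$, consider the minimiser of

$$\int h^{-\alpha}f_\mu^{1+\alpha}\,dx-\Big(1+\frac1\alpha\Big)\frac1n\sum_{i=1}^n\Big\{\frac{f_\mu(X_i)}{h(X_i)}\Big\}^\alpha.$$

This is the estimator of Basu et al. (1998), with densities taken relative to $h\,dx$ instead of Lebesgue measure. Its matrices $J$ and $M$ are those of (2.1) with $wf_\mu$ replaced by $(f_\mu/h)^\alpha$.

**Corollary.** *Let $p\ge3$, let $0<\alpha\le1$, and let $\sigma$ be known. If $h$ is positive, superharmonic and nonconstant, the limiting covariance matrix has strictly smaller determinant than for $h=1$, at all $\mu$ and $\sigma$. If $h^{-\alpha}$ is also convex, it has strictly smaller trace.*

*Proof.* Define $A_q$ from $w=1/h$ as before. The covariance matrix is at most

$$\sigma^2\Big\{\frac{(1+\alpha)^2}{1+2\alpha}\Big\}^{p/2+1}A_\alpha^{-1}A_{2\alpha}A_\alpha^{-1},$$

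with equality for $h=1$. Repeat the last step of the proof of Theorem 1 on $[\alpha,2\alpha]$, using the probability density $2\alpha/q^2$. ∎

The same $J$ and $M$ appear in Hjort's (1994) formula (5.2) for the robust Kullback–Leibler method, with kernel $(f_\mu/h)^\alpha$. Under the conditions of the corollary, multiplying a Gaussian kernel of width $\sigma/\sqrt\alpha$, centred at the true mean, by $h^{-\alpha}$ therefore gives the same improvements.

Some questions remain open. We do not know whether convexity is needed for the trace in Theorem 1, or whether the full range $\gamma\le p-2$ survives estimation of $\sigma$. The result for the plane uses arbitrarily small scales, and leaves open admissibility at a single fixed $\sigma$.

## References

Armitage, D.H. and Gardiner, S.J. (2001). *Classical Potential Theory.* Springer, London.

Bakry, D. and Émery, M. (1985). Diffusions hypercontractives. *Séminaire de Probabilités XIX*, Lecture Notes in Mathematics **1123**, 177–206.

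Basu, A., Harris, I.R., Hjort, N.L. and Jones, M.C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika* **85**, 549–559.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift* **180**, 225–234.

Brown, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics* **42**, 855–903.

Dembo, A., Cover, T.M. and Thomas, J.A. (1991). Information theoretic inequalities. *IEEE Transactions on Information Theory* **37**, 1501–1518.

Graczyk, P., Kemp, T. and Loeb, J.-J. (2010). Hypercontractivity for log-subharmonic functions. *Journal of Functional Analysis* **258**, 1785–1805.

Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics* **97**, 1061–1083.

Hjort, N.L. (1994). Minimum L2 and robust Kullback–Leibler estimation. *Proceedings of the 12th Prague Conference.* Also arXiv:2602.18170.

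James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium* **1**, 361–379.

Janson, S. (1983). On hypercontractivity for multipliers on orthogonal polynomials. *Arkiv för Matematik* **21**, 97–110.

Rocke, D.M. (1996). Robustness properties of S-estimators of multivariate location and shape in high dimension. *Annals of Statistics* **24**, 1327–1345.

Roy, S., Basu, S., Ghosh, A. and Basu, A. (2026). Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343.

Scott, D.W. (2001). Parametric statistical modeling by minimum integrated square error. *Technometrics* **43**, 274–285.

Stam, A.J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* **2**, 101–112.

Stein, C.M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* **9**, 1135–1151.

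van der Vaart, A.W. (1998). *Asymptotic Statistics.* Cambridge University Press.

Warwick, J. and Jones, M.C. (2005). Choosing a robustness tuning parameter. *Journal of Statistical Computation and Simulation* **75**, 581–588.
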